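# Parsimonious Predictions Do Not Shorten Prompts for Dense Instances of $\mathcal{NP}$-hard Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampis, Escoffier and Xefteris approximate dense Max-CUT within $1-\epsilon$ from $O(\log n/\epsilon^3)$ predicted bits. They motivate this parsimony by services that charge for both input and output tokens. We study an algorithm that runs in time $T$, receives $s$ bits from a predictor that knows the instance, and sends $L$ bits, over any number of rounds, to an all-powerful oracle that does not. Assuming that sparse 3-CNF formulas with fixed variable triples and random signs are exponentially hard to refute by nondeterministic circuits, we prove
$$\log T+s+\sqrt L=\Omega(\min\{n,1/\epsilon^2\}).$$
Each resource suffices alone at this level, given polynomial time, so combining them saves only constant factors in this bound. Under the same assumption, Max-CUT has no sparsification lemma. For a single yes/no prompt, we obtain the bound up to polylogarithmic factors from the non-uniform nondeterministic ETH.

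## 1 Introduction

A learning-augmented algorithm [LV21] delegates part of its work to an external model. Bampis, Escoffier and Xefteris [BEX24] showed that, on dense instances, the model needs to say very little. The sides of $O(\log n/\epsilon^3)$ random vertices in a maximum cut replace the exhaustive search of Arora, Karger and Karpinski [AKK99]. The result is a $(1-\epsilon)$-approximation whose running time has an exponent independent of $\epsilon$.

To justify counting predictions, they point to models that are priced by the tokens in their input and output. Their analysis bounds the output. A model that has not seen the instance must also be sent a description of it, which we call the *prompt*.

There are thus three resources, and each one suffices for dense Max-CUT. Mathieu and Schudy [MS08] use time $O(n^2)+2^{O(1/\epsilon^2)}$. Bender and Krauthgamer [BK26] recover a good cut from an optimal cut of a random subgraph on $O(1/\epsilon^2)$ vertices. That small cut can be supplied as $O(1/\epsilon^2)$ predicted bits, or requested with a prompt of $O(1/\epsilon^4)$ bits.

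We ask whether the resources can be traded against each other. For $k$-SAT they can. By the sparsification lemma [IPZ01], for every fixed $\alpha>0$, time $2^{\alpha n}\mathrm{poly}(n)$ and $\alpha n$ predicted bits reduce the prompt from $O(n^k)$ to $O(n\log n)$ bits.

**Instance compression.** Prompts without predictions are the oracle communication protocols of Dell and van Melkebeek [DM14]. Building on [FS11], they proved that $k$-SAT, for $k\ge3$, needs $n^{k-o(1)}$ bits in polynomial time unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Jansen and Włodarczyk [JW20] proved the corresponding bound $n^{2-o(1)}$ for compressing exact weighted Max-CUT. Randomized and approximate compression are treated in [Dru15] and [LPRS17].

The bounds of [DM14, JW20] come from instances that encode the OR of polynomially many small formulas. Such instances cannot answer our question, since $O(\log n)$ predicted bits name the satisfiable formula. Lower bounds on time alone appear in [FLP16, JKR19] for Max-CUT at a given density, and in [Gol26] for free games.

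### 1.1 Our contribution

A $(T,s,L)$-algorithm uses time $T$, $s$ predicted bits and $L$ prompt bits. Throughout, we write
$$\ell=\min\{n,1/\epsilon^2\}.$$
Our main result assumes Hypothesis R, which says that random signs on a suitable sparse 3-CNF formula are exponentially hard to refute by nondeterministic circuits. Section 2 gives the definitions.

**Theorem 1.** *Assume Hypothesis R. For sufficiently large $\ell$, every $(T,s,L)$-algorithm that finds a $(1-\epsilon)$-approximation of Max-CUT on dense $n$-vertex graphs satisfies*
$$\log T+s+\sqrt L=\Omega(\ell).$$
*The same holds for testers, which only decide the gap version of the problem.*

For example, take polynomial time and $n^{-1/2}\le\epsilon=o(1/\sqrt{\log n})$. With $O(1/\epsilon^2)$ predictions, no prompt is needed. With a sufficiently small constant fraction of that number, the prompt must have $\Omega(1/\epsilon^4)$ bits, the same order as with no predictions at all. This holds whatever the predictions mean, and even if they are always correct.

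Hypothesis R is an average-case assumption. If the oracle is asked only one yes/no question, a worst-case assumption gives nearly the same bound.

**Theorem 2.** *Assume the non-uniform nondeterministic ETH (Hypothesis N). For sufficiently large $\ell$, every one-shot tester for dense Max-CUT satisfies $\log T+s+\sqrt L\ge \ell/\log^{O(1)}\ell$.*

A *sparsification* maps a graph and a number $t$ to a list of strings, such that the graph has a cut of size at least $t$ if and only if some string belongs to a fixed, arbitrary language. It gives a one-shot tester, in which the prediction is a position in the list. Taking $\epsilon=n^{-1/2}$ yields the following.

**Corollary 3.** *Under Hypothesis R, unweighted Max-CUT has no sparsification in time $2^{o(n)}$ into strings of $o(n^2)$ bits. Under Hypothesis N, for some constant $C$, it has none in time $2^{n/\log^C n}$ into strings of $n^2/\log^C n$ bits.*

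The main tool is an unconditional statement about a Boolean vector planted in a random matrix. An $L$-bit message about the matrix reveals only $O(\sqrt L)$ bits about the vector, with an exponential tail (Lemma 7). The tail allows us to guess the predictions at random.

Section 3 proves Theorems 1 and 2. Section 4 gives matching upper bounds for unconstrained smooth polynomials, by the method of [BK26]. Section 5 treats other problems from [BEX24].

## 2 Notation and Preliminaries

Fix $\delta\in(0,1/2)$. A graph is *dense* if it has at least $\delta\binom n2$ edges. We write $\mathrm{OPT}$ for the size of its maximum cut.

**Prediction model.** A $(T,s,L)$-algorithm is a randomized algorithm with two sources of help.

- It receives $s$ *predicted bits*, which may depend arbitrarily on the instance and on the random coins.
- It sends at most $L$ bits, one at a time, to an *oracle*. After each bit the oracle may reply with a string. The reply is an arbitrary fixed function of $n$, $\epsilon$, the coins and the bits sent so far.

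The algorithm takes at most $T\ge n$ steps, including those spent reading replies. By truncating runs, we assume that these limits hold for all inputs, predictions and replies. In the lower bounds we may assume $s,L\ge1$.

The algorithm is a $(1-\epsilon)$-approximation if, on every dense graph, with probability at least $2/3$, some prediction makes it output a cut of size at least $(1-\epsilon)\mathrm{OPT}$. A $(1-\epsilon)$-consistent algorithm in the sense of [BEX24] is the special case in which the predictions are sampled labels and no prompt is sent.

A *tester* has the same resources and receives a dense graph and a number $t$.

- If $\mathrm{OPT}\ge t$, then with probability at least $2/3$ some prediction makes it accept.
- If $\mathrm{OPT}<(1-\epsilon)t$, it never accepts.

An approximation algorithm gives a tester by comparing its cut with $(1-\epsilon)t$. A tester is *one-shot* if the oracle replies only once, at the end, with the verdict.

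**Hypotheses.** A nondeterministic circuit accepts an input if some setting of its auxiliary inputs makes it output 1.

*Hypothesis N.* There are constants $C,\sigma>0$ such that, for all large $\nu$, no nondeterministic circuit of size $2^{\sigma\nu}$ accepts exactly the unsatisfiable 3-CNF formulas with $\nu$ variables and at most $C\nu$ clauses.

*Hypothesis R.* There are an integer $C\ge6$ and a constant $\sigma>0$ such that, for all large $\nu$, some list of $C\nu$ triples of distinct variables from $\{w_1,\dots,w_\nu\}$ has the following property. Let $\varphi_z$ be the 3-CNF formula on these triples with literal signs $z\in\{\pm1\}^{3C\nu}$. No nondeterministic circuit of size $2^{\sigma\nu}$ accepts at least $99\%$ of all $z$ while rejecting every $z$ for which $\varphi_z$ is satisfiable.

Hypothesis N is a non-uniform version of the nondeterministic ETH of [CGI+16]. Hypothesis R implies it, because almost all $\varphi_z$ are unsatisfiable.

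Hypothesis R is modelled on Feige's hypothesis [Fei02] and Rudich's demi-bits [Rud97]. It is a strong assumption: the refuter is nondeterministic, has exponential size, and may depend on the triples. For random triples it is supported by lower bounds for resolution [CS88] and sum of squares [Sch08]. The polynomial-size nondeterministic refutations of [FKO06] need order $\nu^{1.4}$ clauses.

We use the set lower bound protocol of Goldwasser and Sipser, with its coins fixed non-uniformly.

**Lemma 4** ([GS86]). *For every $S$ and $\theta\in(0,1)$ there is a nondeterministic circuit of size $\mathrm{poly}(S/\theta)$ with the following behaviour. Its input is a number $A>0$ and a possibly nondeterministic circuit of size at most $S$. It accepts if that circuit accepts at least $A$ inputs, and rejects if that circuit accepts at most $(1-\theta)A$ inputs.*

**Notation.** Boolean values are $\pm1$, with $+1$ meaning true. Logarithms are binary and $H$ is the binary entropy. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

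## 3 Max-CUT

### 3.1 Overview of the Reduction

Fix constants $\gamma,\vartheta\in(0,1)$. Implicit constants in this section may depend on them. Consider a 3-CNF formula $\psi(z,w)$ with $B$ distinguished variables $z$ and at most $N$ clauses, where $B$ is large and divides $N$. Define
$$Y=\{z:\text{some }w\text{ satisfies }\psi(z,w)\},$$
$$Y^+=\{z:\text{some }w\text{ violates at most }\gamma N\text{ clauses of }\psi(z,w)\}.$$
We call $\psi$ *selective* if $|Y^+|\le2^{(1-\vartheta)B}$.

We turn a cheap tester into a certificate that a given $z$ is outside $Y$.

1. We draw a random matrix $D$ for which $Dz$ is unusually short. A message of $o(B^2)$ bits about $D$ says little about a typical $z$ (Section 3.2).
2. From $\psi$ and $D$ we build a dense graph. Its maximum cut indicates whether $D$ shortens some element of $Y$ (Section 3.3).
3. We run the tester on this graph with random predictions. For typical $z$, its transcripts are not much more likely than they are when nothing is planted (Section 3.4).
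4. A circuit can therefore store a moderate number of unplanted transcripts, and certify by counting that the tester almost always rejects (Section 3.5).

The matrix distribution is the negatively spiked Wishart model, used for planting by Bandeira, Kunisky and Wein [BKW20]. Bounding the information in a message through moment inequalities is a familiar method in communication complexity; see [KR11]. The second step uses a Gaussian embedding of $\ell_2$ into $\ell_1$, as in hardness proofs for matrix norms [BGG+19]. Storing transcripts as advice comes from [FS11, DM14], and comparing output distributions comes from [Dru15].

### 3.2 Hiding a Vector in a Random Matrix

Choose $\eta\in(0,1/8)$ with $H(4\eta)\le\vartheta/4$. For a constant $b>2$ put
$$M=\lfloor(2-\vartheta)B/\log b\rfloor .$$
Take $b$ to be a large enough perfect square. Then $M=\Theta(B)$ and
$$M\le\frac{\eta B}4,\qquad \Big(\frac{10e}\eta\Big)^{M/2}\le2^{\vartheta B/4},\qquad \frac{2^{(1-\vartheta/2)B}}{\sqrt b}\le b^{M/2}\le2^{(1-\vartheta/2)B}.\tag{1}$$

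Let $P$ be the law of an $M\times B$ matrix of independent standard Gaussians. For $z\in\{\pm1\}^B$, let $P_z$ be the law obtained by dividing the component of each row along $z$ by $\sqrt b$. Its density with respect to $P$ is
$$\rho_z(D)=b^{M/2}\exp\Big(-\frac{(b-1)\|Dz\|^2}{2B}\Big).$$
The symbol $\mathbb E_z$ always refers to uniform $z$.

**Lemma 5.** *Each of the following holds with probability $1-2^{-\Omega(B)}$.*

1. *Under $P$, and under every $P_z$, we have $\|D\|\le2.5\sqrt B$.*
2. *Under every $P_z$, we have $\|Dz\|^2\le1.5MB/b$.*
3. *Suppose $\psi$ is selective. Under $P$, and under $P_z$ with uniform $z$, all $y\in Y^+$ satisfy $\|Dy\|^2>20MB/b$.*

*Proof.* A sample of $P_z$ is a standard Gaussian matrix times a contraction. Item 1 therefore follows from the usual bound $\Pr[\|D\|>\sqrt M+\sqrt B+u]\le e^{-u^2/2}$. Item 2 holds because $\|Dz\|^2$ has law $(B/b)\chi^2_M$.

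For item 3, the fraction of vectors $z$ within Hamming distance $\eta B$ of $Y^+\cup(-Y^+)$ is at most $2\cdot2^{(H(\eta)-\vartheta)B}$. Fix any other $z$ and any $y\in Y^+$. The coordinates of $Dy$ are independent centred Gaussians of variance at least
$$B-\langle y,z\rangle^2/B\ge2\eta B.$$
This variance bound also holds under $P$. Since $\Pr[\chi^2_M\le uM]\le(eu)^{M/2}$, a union bound and (1) bound the failure probability by
$$2^{(1-\vartheta)B}\Big(\frac{10e}{\eta b}\Big)^{M/2}\le\sqrt b\,2^{-\vartheta B/4}.\qquad\square$$

For $X\subseteq\{\pm1\}^B$, write $\mu(X)=|X|/2^B$ and
$$Z_X(D)=\mathbb E_z[\mathbf 1_X(z)\rho_z(D)].$$
Put $C_1=5/\sqrt\eta$.

**Lemma 6.** *For every $X$ and every integer $r\ge1$,*
$$\big(\mathbb E_PZ_X^r\big)^{1/r}\le C_1^r\,\mu(X)^{\vartheta/5}.$$

*Proof.* For $x\in[0,1]$ let
$$h(x)=\Big(\frac b{b-(b-1)x}\Big)^{M/2},$$
and let $p=1+\vartheta/4$. We first show that every orthogonal projection $\Pi$ of rank at most $r$ satisfies
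$$\mathbb E_z\,h(\|\Pi z\|^2/B)^p\le C_1^r.\tag{2}$$
Write $x=\|\Pi z\|^2/B$ and split the expectation in two.

*Vectors with $x\le1-\eta$.* Here $b/(b-(b-1)x)\le1/(1-x)\le e^{x/\eta}$. By (1), $h(x)^p\le e^{\|\Pi z\|^2/4}$. If $g$ is a standard Gaussian vector in the range of $\Pi$, then
$$\mathbb E_ze^{\|\Pi z\|^2/4}=\mathbb E_g\mathbb E_ze^{\langle g,z\rangle/\sqrt2}\le\mathbb E_ge^{\|g\|^2/4}\le2^{r/2}.$$

*Vectors with $x>1-\eta$.* The ball of radius $\sqrt B$ in the range of $\Pi$ has a $\sqrt{\eta B}$-net of size at most $(3/\sqrt\eta)^r$. Each such $z$ lies within $2\sqrt{\eta B}$ of a net point, so it differs from the sign vector of that point in at most $4\eta B$ places. Hence there are at most $(3/\sqrt\eta)^r2^{\vartheta B/4}$ such vectors. Each has $h(x)^p\le b^{pM/2}\le2^{(1-\vartheta/4)B}$. Their contribution is at most $(3/\sqrt\eta)^r$.

Adding the two contributions proves (2).

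Now fix $z_1,\dots,z_r$ and let $\Gamma_{ij}=\langle z_i,z_j\rangle/B$. Gaussian integration gives
$$\mathbb E_P\prod_{i=1}^r\rho_{z_i}=b^{rM/2}\det\big(I_r+(b-1)\Gamma\big)^{-M/2}.$$
Let $\Pi_i$ project onto the span of $z_1,\dots,z_{i-1}$, and put $x_i=\|\Pi_iz_i\|^2/B$. The matrix $I_r+(b-1)\Gamma$ is the Gram matrix of the vectors $\big(e_i,\sqrt{(b-1)/B}\,z_i\big)$, where $e_i$ is the $i$th unit vector. The squared distance of the $i$th of these from the span of the earlier ones is at least $1+(b-1)(1-x_i)$. The determinant is the product of these squared distances, so
$$\mathbb E_PZ_X^r\le\mathbb E_{z_1,\dots,z_r}\prod_{i=1}^r\mathbf 1_X(z_i)h(x_i).$$
Integrate out $z_r,z_{r-1},\dots,z_1$ in this order. By Hölder's inequality and (2), each step contributes at most $\mu(X)^{1-1/p}C_1^r$. Finally, $1-1/p\ge\vartheta/5$. $\square$

**Lemma 7 (Hiding lemma).** *Let $\mathcal F$ be a measurable partition of $\mathbb R^{M\times B}$ into at most $2^L$ parts, with $L\ge1$. For every $K\ge1$,*
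$$\mathbb E_z\sum_{F\in\mathcal F}\min\{P_z(F),\,K\,P(F)\}\ \ge\ 1-2^{O(\sqrt L)}K^{-\vartheta/5}.$$

*Proof.* Let $r=\lceil\sqrt L\rceil+2$. Parts with $P(F)=0$ are also null for every $P_z$, and we ignore them. For any other $F$ and any $X$, Hölder's inequality and Lemma 6 give
$$\mathbb E_z[\mathbf 1_X(z)P_z(F)]=\mathbb E_P[\mathbf 1_FZ_X]\le P(F)^{1-1/r}C_1^r\,\mu(X)^{\vartheta/5}.\tag{3}$$
Let $X_F=\{z:P_z(F)>KP(F)\}$. Applying (3) to the whole cube and using Markov's inequality, we get
$$\mu(X_F)\le P(F)^{-1/r}C_1^r/K.$$
Applying (3) again, now to $X_F$, gives
$$\mathbb E_z[\mathbf 1_{X_F}(z)P_z(F)]\le P(F)^{1-2/r}C_1^{2r}K^{-\vartheta/5}.$$
By concavity, $\sum_FP(F)^{1-2/r}\le2^{2L/r}$. Thus the parts with $P_z(F)>KP(F)$ have total $P_z$-mass at most $2^{2L/r}C_1^{2r}K^{-\vartheta/5}$, on average over $z$. On all other parts the minimum equals $P_z(F)$. $\square$

### 3.3 Formulating the Max-CUT Instance

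Put $a=2/b$.

**Lemma 8.** *There is a constant $C_0$ such that the following holds whenever $\ell\ge C_0N$. Given $\psi$ and a rational $M\times B$ matrix $D$, a randomized algorithm, running in time polynomial in $n$ and the input length, outputs an $n$-vertex graph $G$ and a number $t$. If $\|D\|\le3\sqrt B$, then with probability $1-2^{-\Omega(N)}$ the graph is dense and:*

- *(i) if some $z\in Y$ has $\|Dz\|^2\le aMB$, then $\mathrm{OPT}\ge t$;*
- *(ii) if all $z\in Y^+$ have $\|Dz\|^2>9aMB$, then $\mathrm{OPT}<(1-\epsilon)t$.*

*Proof.* **Step 1: a quadratic form.** Repeat literals so that every clause has exactly three. Introduce a variable $o$, which will stand for the constant $+1$. Give each clause private copies of its three variables, a private copy of $o$, and two slack variables $u_1,u_2$. Give each $z_i$ a further $R=N/B$ copies, and let $\bar z_i$ be the mean of these $R$ copies. After padding, the copies and slack variables form a vector $\xi\in\{\pm1\}^{N'}$ with $N'=7N$.

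Let $A=\max\{4/\gamma,144B/M\}$. Write $l_1,l_2,l_3$ for the literals of a clause, evaluated on its private copies. Define the symmetric matrix $\Phi$ by
$$\xi^\top\Phi\xi=A\sum_{\text{clauses}}(l_1+l_2+l_3+u_1+u_2-o)^2+A\sum_{\text{copies}}(\text{copy}-\text{mean})^2+\frac RM\|D\bar z\|^2.$$
Here "mean" is the mean of all copies of the same variable. The three terms are at most $6A\|\xi\|^2$, $A\|\xi\|^2$ and $(9B/M)\|\xi\|^2$ for all real $\xi$. Hence $0\preceq\Phi\preceq\kappa I$, where $\kappa=7A+9B/M=O(1)$.

When $o=1$, the slack variables can make a clause term vanish exactly when the clause is satisfied. So in case (i) some $\xi$ has $\xi^\top\Phi\xi\le aN$.

We claim that in case (ii) every $\xi$ has $\xi^\top\Phi\xi>4aN$. Suppose not. Negate $\xi$ if necessary so that at least half the copies of $o$ are $+1$. Set $o=1$ and decode $(z,w)$ by majority. A variable with $j$ minority copies contributes at least $2j$ to the sum over copies. The number of minority copies plus the number of nonzero clause terms is therefore at most $4aN/A\le\gamma N$. Every violated clause has a minority copy or a nonzero term, so $z\in Y^+$.

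By convexity, $R\|\bar z-z\|^2$ is at most four times the number of minority copies, hence at most $16aN/A$. It follows that
$$\sqrt{R/M}\,\|Dz\|\le2\sqrt{aN}+3\sqrt{B/M}\cdot4\sqrt{aN/A}\le3\sqrt{aN}.$$
This gives $\|Dz\|^2\le9aMB$, a contradiction.

Let $E=I-\Phi/\kappa$ and $\theta=a/(7\kappa)$. Since $0\preceq E\preceq I$, we have $\xi^\top E\xi/\sqrt{N'}\le\|E\xi\|\le\sqrt{\xi^\top E\xi}$. Therefore
$$\max_\xi\frac{\|E\xi\|}{\sqrt{N'}}\ \text{ is at least }1-\theta\text{ in case (i), and at most }1-2\theta\text{ in case (ii).}\tag{4}$$

**Step 2: a matrix with bounded entries.** Let $N''=\lceil200/\theta^2\rceil N'$ and let $U$ be a standard Gaussian $N''\times N'$ matrix. Choose a constant $\lambda$ with $\sqrt2e^{-\lambda^2/4}\le\theta/10$, and let $\mathrm{clip}$ truncate each entry to $[-\lambda,\lambda]$. Set
$$W=\frac{\mathrm{clip}(UE)}\lambda,\qquad g(\xi)=\frac{\lambda\|W\xi\|_1}{N''\sqrt{N'}}.$$

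For a row $u$ of $U$, the clipping error $\langle Eu-\mathrm{clip}(Eu),\xi\rangle$ is odd in $u$, so it has mean zero. The squared norm of its gradient is at most the number of clipped coordinates. Each coordinate of $Eu$ has variance at most 1. The Gaussian Poincaré inequality thus bounds the variance of the error by $2N'e^{-\lambda^2/2}$. Consequently,
$$\Big|\mathbb Eg(\xi)-\sqrt{2/\pi}\,\|E\xi\|/\sqrt{N'}\Big|\le\theta/10.$$

As a function of $U$, the quantity $g(\xi)$ is $(N'')^{-1/2}$-Lipschitz. It deviates from its mean by more than $\theta/10$ with probability at most $2e^{-N'}$. Take a union bound over the $2^{N'}$ vectors $\xi$. By (4), the resulting bounds on $\max_\xi g(\xi)$ in the two cases are at least $\theta/3$ apart. So
$$\mathrm{val}(W):=\max_{y\in[-1,1]^{N''},\ \xi\in[-1,1]^{N'}}y^\top W\xi=\max_{\xi\in\{\pm1\}^{N'}}\|W\xi\|_1$$
is at least $v_1$ in case (i) and at most $v_0$ in case (ii), for known numbers with $v_1-v_0=\Omega(N^{3/2})$. Sampling $U$ to precision $2^{-N}$ changes $\mathrm{val}(W)$ by $o(1)$.

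**Step 3: the graph.** Let $q=\lfloor n/(2N'+2N'')\rfloor$, which is $\Omega(n/N)$ for large $C_0$. For each row or column $i$ of $W$, label $q$ vertices $(i,+1)$ and $q$ vertices $(i,-1)$. Leave the remaining vertices unlabelled.

For a row $i$ and a column $j$, join vertices labelled $(i,\alpha)$ and $(j,\beta)$ with probability $(1-\alpha\beta W_{ij})/2$. Join every other pair with probability $1/2$. All choices are independent. The expected number of edges is $\frac12\binom n2$, so $G$ is dense with probability $1-2^{-\Omega(n^2)}$.

For a cut $x\in\{\pm1\}^n$, let $\zeta_i\in[-2q,2q]$ be the sum of $\alpha x_v$ over the vertices $v$ with a label $(i,\alpha)$. The expected size of the cut is
$$\frac{n^2-(\sum_vx_v)^2}8+\frac14\sum_{i,j}W_{ij}\zeta_i\zeta_j.$$
Any choice of values $\zeta_i=\pm2q$ is attained with $|\sum_vx_v|\le1$. The maximum of this expression is therefore within 1 of $n^2/8+q^2\,\mathrm{val}(W)$.

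By Hoeffding's inequality, all $2^n$ cuts are within $n^{3/2}$ of their expectations with probability $1-2^{-\Omega(n)}$. Set $t=n^2/8+q^2v_1-n^{3/2}-1$, rounded down. This gives (i). The gap $q^2(v_1-v_0)$ is $\Omega(n^2/\sqrt N)$, whereas $n^{3/2}$ and $\epsilon n^2$ are both at most $n^2/\sqrt{C_0N}$. A large enough $C_0$ gives (ii). $\square$

### 3.4 Running a Tester with Random Predictions

Fix a $(T,s,L)$-tester, and suppose $\ell\ge C_0N$. Given a real matrix $D$, perform the following experiment.

1. Truncate its entries to $[-B,B]$ and round them to multiples of $2^{-B}$.
2. Apply Lemma 8 to obtain $(G,t)$.
3. Run the tester on $(G,t)$ with a uniformly random prediction.

Let $\omega$ consist of all coins in steps 2 and 3, including the prediction. The *transcript* $\tau$ consists of the bits sent, padded to length $L$, and the verdict.

Under $P$ or $P_z$, the rounded matrix can be sampled within statistical distance $2^{-B^2}$ by a circuit of size $\mathrm{poly}(B)$, which takes $z$ as an input in the second case. Fix such samplers, using equally many coins. Let $Q$ and $Q_z$ be the resulting laws of $(\omega,\tau)$. Put $\Delta=2^{-s-1}$.

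**Lemma 9.** *There is a constant $c_1>0$ such that, if $s+\sqrt L\le c_1B$, some integer $K=2^{O(s+\sqrt L)}$ satisfies the following for every $\psi$.*

1. *If $z\in Y$, then $Q_z(\mathrm{accept})\ge\Delta$.*
2. *If $\psi$ is selective, then $K\,Q(\mathrm{accept})$ and $\mathbb E_zQ_z(\mathrm{accept})$ are at most $\Delta/2000$.*
3. *$\mathbb E_z\sum_{\omega,\tau}\min\{Q_z(\omega,\tau),KQ(\omega,\tau)\}\ge1-\Delta/2000$.*

*Proof.* For fixed $\omega$, the transcript partitions the real matrices into at most $2^{L+1}$ parts. Choose $K=2^{O(s+\sqrt L)}$ so that the error in Lemma 7 is at most $\Delta/4000$, and average over $\omega$. Passing to the samplers changes the sum by $O(K2^{-B^2})$. This proves item 3.

On the event in Lemma 5(1), rounding changes $\|D\|$ and each $\|Dy\|$, for $y\in\{\pm1\}^B$, by $o(1)$. If $z\in Y$, Lemmas 5 and 8 therefore give a dense graph with $\mathrm{OPT}\ge t$ with probability $1-o(1)$. The tester then accepts with probability at least $\frac23 2^{-s}$. This proves item 1.

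In both situations of item 2, the same lemmas give a dense graph with $\mathrm{OPT}<(1-\epsilon)t$, except with probability $2^{-\Omega(B)}$. The tester never accepts such a graph. For small $c_1$, the exceptional probability is at most $\Delta/(2000K)$. $\square$

Let $m_z(\omega,\tau)$ be the number of coin strings of the sampler for $P_z$ that lead to $\tau$, given $\omega$. Define $m(\omega,\tau)$ in the same way for $P$. Then $Q_z=m_z/Z$ and $Q=m/Z$, for one power of two $Z$.

### 3.5 Proof of Theorem 1

Take the triples from Hypothesis R, and let $B=3C\nu$ and $N=5B$. A clause of $\varphi_z$ has the form $z_1w_i\vee z_2w_j\vee z_3w_k$. Introduce a private variable for each product, and enforce its value by four 3-clauses. Together with the clauses on the new variables, this gives a formula $\psi$ with $13C\nu\le N$ clauses. Its set $Y$ consists of the $z$ for which $\varphi_z$ is satisfiable.

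If $z\in Y^+$, some assignment violates at most $15\gamma C\nu$ clauses of $\varphi_z$. A union bound gives
$$\mu(Y^+)\le2^\nu\,2^{H(15\gamma)C\nu}\,(7/8)^{(1-15\gamma)C\nu}.$$
Since $2(7/8)^6<1$, the formula $\psi$ is selective for suitable constants $\gamma,\vartheta$.

Choose the largest $\nu$ with $C_0N\le\ell$, so that $B=\Theta(\ell)$. If $s+\sqrt L>c_1B$, we are done. Otherwise Lemma 9 applies. Define
$$J(z)=\sum_{\omega,\ \tau\text{ rejecting}}\min\{Q_z,KQ\}=\mathbb E_{(\omega,\tau)\sim Q}\Big[\mathbf 1_{\tau\text{ rejecting}}\cdot\min\Big\{\frac{m_z(\omega,\tau)}{m(\omega,\tau)},K\Big\}\Big].$$
We have $J(z)\le Q_z(\mathrm{reject})\le1$. Items 2 and 3 of Lemma 9 give $\mathbb E_z[1-J(z)]\le\Delta/1000$. By item 1 and Markov's inequality,
$$J(z)\le1-\Delta\ \text{ for all }z\in Y,\qquad J(z)\ge1-\Delta/10\ \text{ for at least }99\%\text{ of all }z.\tag{5}$$

We now build a nondeterministic circuit that separates these two cases. Draw $O(K^2B/\Delta^2)$ independent pairs $(\omega_j,\tau_j)$ from $Q$. By Hoeffding's inequality and a union bound, we can fix them so that the empirical version $\hat J(z)$ of the expectation above is within $\Delta/10$ of $J(z)$ for all $z$.

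The circuit stores these pairs, the numbers $m(\omega_j,\tau_j)$, and the oracle's replies along each $\tau_j$, truncated to $T$ bits each. Replies depend only on the coins and on the bits already sent. Hence a run with coins $\omega_j$ has transcript $\tau_j$ if and only if its simulation with the stored replies does. So $m_z(\omega_j,\tau_j)$ is the number of inputs accepted by a circuit of size $\mathrm{poly}(T)$, which can be written down given $z$.

On input $z$, our circuit does the following.

1. It guesses integers $0\le A_j\le K\,m(\omega_j,\tau_j)$, with $A_j=0$ whenever $\tau_j$ accepts.
2. For each nonzero $A_j$, it checks $m_z(\omega_j,\tau_j)\ge A_j$ using Lemma 4 with precision $\Delta/10$.
3. It accepts if all checks pass and the average of $A_j/m(\omega_j,\tau_j)$ is at least $1-\Delta/5$.

If $J(z)\ge1-\Delta/10$, the guesses $A_j=\min\{m_z,Km\}$ on the rejecting transcripts lead to acceptance. Conversely, acceptance implies $\hat J(z)\ge(1-\Delta/10)(1-\Delta/5)$, and so $J(z)\ge1-0.4\Delta$.

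By (5), the circuit accepts at least $99\%$ of all $z$ and no element of $Y$. Its size is
$$\mathrm{poly}(T,K,1/\Delta)=2^{O(\log T+s+\sqrt L)}.$$
Hypothesis R requires this to exceed $2^{\sigma\nu}$, and $\nu=\Theta(\ell)$. $\square$

### 3.6 One-Shot Testers: Proof of Theorem 2

The transcripts stored above depend on $\psi$. For a one-shot tester we need not store any, so $\psi$ can be part of the input.

**Lemma 10.** *Suppose the tester is one-shot and $s+\sqrt L\le c_1B$. There is a nondeterministic circuit of size $\mathrm{poly}(T,2^s)$, with input $(\psi,z)$, such that:*

1. *for every $\psi$, it accepts some $z$;*
2. *if $\psi$ is selective, it accepts no $z\in Y$.*

*Proof.* The verdict is a function of $\omega$ and the prompt, so we may drop it from $\tau$. The numbers $m_z(\omega,\tau)$ and $m(\omega,\tau)$ then count the inputs accepted by explicit circuits that do not use the oracle. Let
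$$J'(z)=\sum_{\omega,\tau}\min\{Q_z,KQ\}=\frac1Z\,\Big|\{(\omega,\tau,i):1\le i\le\min(m_z,Km)\}\Big|.$$
By Lemma 9(3), some $z$ has $J'(z)\ge1-\Delta/10$. If $\psi$ is selective and $z\in Y$, then
$$J'(z)\le Q_z(\mathrm{reject})+KQ(\mathrm{accept})\le1-\Delta/2.$$

Apply Lemma 4 with precision $\Delta/10$ to the conditions $m_z\ge i$ and $m\ge i/K$. This gives a nondeterministic circuit that accepts between $ZJ'(z)$ and $ZJ'(z)/(1-\Delta/10)$ triples. Apply Lemma 4 once more, to this circuit, with threshold $(1-\Delta/10)Z$ and the same precision. The result accepts whenever $J'(z)\ge1-\Delta/10$. It accepts only if $J'(z)\ge(1-\Delta/10)^3>1-\Delta/2$. $\square$

Lemma 10 excludes one assignment to any $B$ variables. We combine it with the Sauer–Shelah lemma, as in work on membership comparable sets [BKS95, Siv99].

We also use the quasi-linear assignment tester of Dinur [Din07], which builds on [BS08]. In polynomial time, it maps a circuit $\chi(x)$ of size $S$ to a 3-CNF formula $\psi(x,\pi)$ with $S\log^{O(1)}S$ clauses. Every solution of $\chi$ extends to a solution of $\psi$. If $x$ has relative Hamming distance at least $u$ from all solutions of $\chi$, then every $\pi$ violates at least a $c_0u$ fraction of the clauses, for an absolute constant $c_0>0$.

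*Proof of Theorem 2.* Let $\varphi$ have $\nu$ variables and at most $C\nu$ clauses. If it is satisfiable, a random affine Toeplitz system over $\mathbb F_2$, with a random number of rows, leaves exactly one solution with probability $\Omega(1/\nu)$. This is the isolation lemma [VV86], which needs only pairwise independence. By a union bound over formulas, one fixed list of $\mathrm{poly}(\nu)$ systems contains an isolating system for every satisfiable $\varphi$.

The conjunction of $\varphi$ with such a system is a circuit $\chi$ of size $\nu\log^{O(1)}\nu$. It therefore suffices to accept every unsatisfiable $\chi$ and reject every $\chi$ with exactly one solution.

Fix a small constant $\alpha>0$, and put $B=\lceil\alpha\nu\rceil$, $\gamma=c_0\alpha/10$ and $\vartheta=1/6$. Apply the assignment tester to $\chi$. Replicate all clauses if necessary so that there are at least $\nu$, and round their number up to a multiple $N$ of $B$. We can choose $\nu\ge\ell/\log^{O(1)}\ell$ so that $C_0N\le\ell$ always holds.

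For each $I\subseteq[\nu]$ of size $B$, let $\psi_I$ be the resulting formula with distinguished variables $z=x|_I$. Suppose $\chi$ has a unique solution $x^*$. An assignment violating at most $\gamma N$ clauses has $x$ within distance $\alpha\nu/5$ of $x^*$. So $Y^+$ lies in the Hamming ball of radius $B/4$ around $x^*|_I$. Since $H(1/4)<5/6$, every $\psi_I$ is selective.

The refuter works as follows.

1. For each $I$, it guesses a vector $z_I$ and checks that the circuit of Lemma 10 accepts $(\psi_I,z_I)$.
2. For $j=1,\dots,\nu$, it lists the strings $x\in\{\pm1\}^j$ with $x|_I\ne z_I$ for all $I\subseteq[j]$, by extending the previous list.
3. It accepts if no string on the last list satisfies $\chi$.

No list shatters a set of size $B$. By the Sauer–Shelah lemma, each has at most $2^{H(\alpha)\nu}$ elements.

If $\chi$ is unsatisfiable, the guesses in step 1 exist and the refuter accepts. If $x^*$ is the unique solution, Lemma 10 forces $z_I\neq x^*|_I$ for all $I$. Then $x^*$ is on the last list and the refuter rejects.

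The total size is $2^{O(H(\alpha)\nu)}\,\mathrm{poly}(T,2^s)$, with an absolute constant in the first exponent. Choose $\alpha$ so that the first factor is at most $2^{\sigma\nu/2}$. Hypothesis N then gives $\log T+s=\Omega(\nu)$, unless $s+\sqrt L>c_1B$. Either alternative proves the theorem. $\square$

## 4 Smooth Polynomial Integer Programs

A degree-$d$ polynomial in $n$ variables is *$c$-smooth* if its degree-$i$ coefficients have absolute value at most $cn^{d-i}$ [AKK99]. We take $c$ and $d$ to be constants and consider programs without side constraints. For Max-CUT, the three resource bounds below follow from [MS08, BK26]. We extend the argument of [BK26] to degree $d$, and use the sampled labels of [BEX24] as predictions.

**Theorem 11.** *Let $p$ be a $c$-smooth polynomial of degree $d$. Each of the following suffices to maximize $p$ over $\{0,1\}^n$ within additive error $\epsilon n^d$, with probability at least $2/3$:*

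1. *time $2^{O(1/\epsilon^2)}\mathrm{poly}(n)$;*
2. *time $\mathrm{poly}(n/\epsilon)$ and the values of a fixed optimal solution on $O(1/\epsilon^2)$ random variables;*
3. *time $\mathrm{poly}(n/\epsilon)$ and one prompt of $O(1/\epsilon^4)$ bits.*

The proof is in Appendix A. Dense graphs have $\mathrm{OPT}=\Omega(n^2)$, so the additive guarantee gives a multiplicative one. When $1/\epsilon^2>n$, one can instead try all cuts, predict the whole cut, or send the whole adjacency matrix. Hence each term of Theorem 1 is tight, up to constant factors and a polynomial factor in the running time.

## 5 Applications

The lower bounds of Theorems 1 and 2 transfer to the problems below, under the same hypotheses and for a small enough constant density. For the first two, Theorem 11 matches Theorem 1 when $\epsilon\ge n^{-1/2}$.

**Max-DICUT.** Replace each edge by two opposite arcs. Density and all cut values are preserved.

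**Max-$k$-SAT, for fixed $k\ge2$.** Add $n$ new variables to the vertex variables. For every edge $uv$, and every clause $F$ on $k-2$ distinct new variables, include $u\vee v\vee F$ and $\neg u\vee\neg v\vee F$. This gives $\Omega(n^k)$ clauses. An assignment whose vertex variables define a cut of size $x$ satisfies exactly
$$\binom n{k-2}\big((2^{k-1}-1)|E(G)|+x\big)$$
of them. Since $\mathrm{OPT}\ge|E(G)|/2$, accuracy $\epsilon/2^k$ for the formula gives accuracy $\epsilon$ for the cut.

**$k$-Densest Subgraph, for $k=n/2$.** Let $n$ be even and use the graph of Lemma 8. For a balanced $x$, the expected number of edges inside $\{v:x_v=1\}$ is
$$\frac12\binom{n/2}2-\frac18\sum_{i,j}W_{ij}\zeta_i\zeta_j.$$
Its maximum is $\frac12\binom{n/2}2+\frac12q^2\,\mathrm{val}(W)$. The gap and the sampling error have the same orders as before. So Lemma 8 holds with a different threshold, and the remaining proofs are unchanged.

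We do not know whether the interactive bound of Theorem 1 follows from a worst-case hypothesis.

## A Missing Material of Section 4

Write $p/n^d$ as a multilinear polynomial in $\pm1$ variables:
$$f(y)=\sum_{j=0}^d\ \mathbb E_{v\in[n]^j}\big[K_j(v)\,y_{v_1}\cdots y_{v_j}\big].$$
The kernels $K_j$ are symmetric and vanish on tuples with a repeated entry. Smoothness gives $|K_j|=O(1)$.

Let $S=(v_1,\dots,v_m)$ be a uniform sample with replacement. For $x\in\{\pm1\}^m$ define
$$f_S(x)=\sum_{j=0}^d\ \mathbb E_{i\in[m]^j}\big[K_j(v_{i_1},\dots,v_{i_j})\,x_{i_1}\cdots x_{i_j}\big].$$

**Lemma 12.** *Fix a maximizer $y^*$ of $f$. With probability at least $0.9$, both of the following hold.*

1. *$f_S(y^*|_S)\ge f(y^*)-O(m^{-1/2})$.*
2. *From any $x\in\{\pm1\}^m$, one can compute in time $\mathrm{poly}(n,m)$ a vector $y\in\{\pm1\}^n$ with $f(y)\ge f_S(x)-O(m^{-1/2})$.*

*Proof.* The mean of $f_S(y^*|_S)$ is $f(y^*)\pm O(1/m)$, and changing one sample changes it by $O(1/m)$. Item 1 follows, with probability $0.95$, from McDiarmid's inequality.

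Let $\pi$ be the uniform measure on $[n]$, let $\pi_S$ be the empirical measure of $S$, and put $\lambda=\pi+\pi_S$. Regard $\Psi(v)=(K_j(v,\cdot))_{j=1}^d$ as a vector in $\bigoplus_jL^2(\lambda^{\otimes(j-1)})$, with norm $\|\cdot\|_\lambda$.

For $y\in[-1,1]^n$, the signed measures $\frac1m\sum_ix_i\delta_{v_i}$ and $\frac1n\sum_vy_v\delta_v$ are dominated by $\lambda$ in absolute value. Exchange them in one argument of each kernel at a time. The Cauchy–Schwarz inequality gives
$$|f_S(x)-f(y)|=O\Big(\Big\|\frac1m\sum_ix_i\Psi(v_i)-\frac1n\sum_vy_v\Psi(v)\Big\|_\lambda\Big).$$
We minimize this norm over $y$ by convex quadratic programming. Since $f$ is multilinear, we can then round the coordinates one at a time without decreasing $f$.

It remains to bound the minimum. Let $\mathcal G_\lambda$ be the class of functions $v\mapsto\langle u,\Psi(v)\rangle_\lambda$ with $\|u\|_\lambda\le1$. By the minimax theorem, for every $x$ the minimum is at most
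$$\Xi=\sup_{g\in\mathcal G_\lambda}\big(\mathbb E_{\pi_S}|g|-\mathbb E_\pi|g|\big).$$

Draw an independent sample $S'$ of the same size and put $\lambda'=\lambda+\pi_{S'}$. The density of each power of $\lambda$ with respect to the same power of $\lambda'$ is at most 1. Multiplying $u$ by these densities shows that $\mathcal G_\lambda\subseteq\mathcal G_{\lambda'}$. Moreover, $\lambda'$ is unchanged when $v_i$ and $v_i'$ are swapped. Symmetrization with independent signs $\sigma_i$, followed by the Ledoux–Talagrand contraction inequality, gives
$$\mathbb E\,\Xi\le2\,\mathbb E\sup_{g\in\mathcal G_{\lambda'}}\frac1m\sum_i\sigma_i|g(v_i)|\le2\,\mathbb E\Big\|\frac1m\sum_i\sigma_i\Psi(v_i)\Big\|_{\lambda'}=O(m^{-1/2}).$$
The last step uses $\|\Psi(v)\|_{\lambda'}=O(1)$. Markov's inequality proves item 2 with probability $0.95$. $\square$

*Proof of Theorem 11.* Take $m=\Theta(1/\epsilon^2)$. By Lemma 12, after rescaling $\epsilon$, it suffices to find $x$ with $f_S(x)\ge f_S(y^*|_S)-O(\epsilon)$. In case 1 we try all $x$. In case 2 we are given $x=y^*|_S$.

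In case 3, let $\kappa=O(1)$ bound all kernels. For each $j\ge1$, the shared coins select $O(m/\epsilon^2)$ independent uniform tuples $i\in[m]^j$. For each tuple, the algorithm sends an independent random sign with mean $K_j(v_{i_1},\dots,v_{i_j})/\kappa$. This sign, multiplied by $\kappa x_{i_1}\cdots x_{i_j}$, is a bounded unbiased estimate of the degree-$j$ part of $f_S(x)$.

By Hoeffding's inequality and a union bound over the $2^m$ vectors $x$, with probability at least $0.9$ the oracle can estimate every $f_S(x)-K_0$ within $\epsilon$. It returns a maximizer of its estimate. The prompt has $O(m/\epsilon^2)=O(1/\epsilon^4)$ bits. $\square$
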